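# CONVEX RISK MEASURES ON PORTFOLIO SPACES AND ODD POLYGONS

Claude

*Autonomous unpublished manuscript*

**Abstract** On rich spaces of random variables, convex risk measures that depend only on distributions respect the Rothschild–Stiglitz (RS) order. We ask when this remains true on the space of portfolios of finitely many assets. We consider a risk-free asset and $d\ge2$ risky returns whose joint density is carried by a bounded connected open set and is locally bounded away from zero there. The property then holds in exactly two cases. In the first, the returns are elliptical. In the second, two risky funds and the risk-free asset reproduce all portfolio distributions, and the joint distribution of the funds has the symmetries and the convex hull of a regular polygon with an odd number of sides. The second case occurs for every $d\ge2$ and every odd regular polygon. In both cases each RS improvement is obtained, in distribution, by two successive convex combinations of identically distributed portfolios.

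**keywords:** stochastic dominance, risk measures, diversification, elliptical distributions, hyperbolic polynomials.

## 1. Introduction

Risk aversion can be expressed as a preference for diversification or as a dislike of mean preserving spreads. The first leads to convex risk measures and the second to the RS order, which is the second degree stochastic dominance (SSD) between outcomes with equal means. Ogryczak and Opolska-Rutkowska [15] linked the two by a finite construction. For lotteries with rational probabilities, every RS improvement is a chain of convex combinations of two identically distributed variables. Hence convexity implies RS consistency, and strict convexity on such pairs implies its strong form. They also noted that the closure argument available for continuous distributions does not give the strong form.

Both arguments need auxiliary random variables, and these must belong to the domain of the risk measure. In a portfolio model the domain contains only linear combinations of given returns. This raises a question: for which continuously distributed returns does convexity still imply RS consistency, and when can the finite chain be built from the portfolios themselves?

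We answer both parts for bounded returns with a density that is locally bounded away from zero on a connected open set and vanishes elsewhere. The two properties turn out to be equivalent. Besides the elliptical distributions, they hold for exactly one further family, indexed by the odd regular polygons. No symmetry of the returns is assumed: the polygon is forced by the consistency requirement.

## 2. Stochastic dominance and portfolio spaces

For an integrable outcome $X$, put $\mu(X)=\mathbf E X$ and $F_2(X,t)=\mathbf E(t-X)_+$. Let $F_{-2}(X,p)$ be the integral of the quantile function of $X$ over $(0,p)$. The relation $X\succeq_{SSD}Y$ means $F_2(X,\cdot)\le F_2(Y,\cdot)$, or equivalently $F_{-2}(X,\cdot)\ge F_{-2}(Y,\cdot)$ [16]. We write $X\succeq_{RS}Y$ if also $\mu(X)=\mu(Y)$, and $X\succ_{RS}Y$ if moreover the distributions differ.

Let $\mathcal L$ be a linear space of random variables containing the constants. Throughout, a *risk measure* is a function $\varrho:\mathcal L\to[0,\infty)$ that is convex, positively homogeneous, unchanged by adding constants, and dependent only on distributions. It is *RS consistent* if

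$$X\succeq_{RS}Y\ \Rightarrow\ \varrho(X)\le\varrho(Y)\qquad(X,Y\in\mathcal L).\tag{1}$$

We call the space $\mathcal L$ *RS consistent* if every risk measure on it satisfies (1). As in [15], a measure is *SSD $\alpha$-safety consistent*, for $\alpha>0$, if

$$X\succeq_{SSD}Y\ \Rightarrow\ \mu(X)-\alpha\varrho(X)\ge\mu(Y)-\alpha\varrho(Y).\tag{2}$$

Clearly (2) implies (1).

Table 1 lists the known settings in which convexity implies (1). The atomless case rests on approximation by convex combinations of identically distributed variables [4, 13]. He, Liu and Wang [10] recently showed that, for lower semicontinuous functionals of distributions on an atomless $L^\infty$, convexity is needed only on exchangeable pairs. Results of this kind can fail when the probability space has unequal atoms [1, 14]. For elliptical returns, which also characterize mean-variance analysis [3], all risk measures are multiples of the standard deviation.

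*Table 1.* Known settings in which convexity implies RS consistency

| Outcomes | Argument |
|---|---|
| All outcomes on equally likely states | majorization [9] |
| All lotteries with rational probabilities | finite chains [15] |
| Atomless spaces | approximation or duality [1, 4, 10, 12] |
| Portfolios of elliptical returns | reduction to standard deviation [6] |

A portfolio space need not be RS consistent. Let $U_1,U_2$ be independent and uniform on $[-1,1]$, and put $\varrho(c+a_1U_1+a_2U_2)=\max(|a_1|,|a_2|)$. This is a risk measure, since it is determined by the height of the trapezoidal density. For $0\le t\le1$,

$$F_2(U_1,-t)=\tfrac14(1-t)^2\le\tfrac14(1-\tfrac23t)^3=F_2\big(\tfrac34(U_1+U_2),-t\big).$$

By symmetry $U_1\succ_{RS}\frac34(U_1+U_2)$, but the respective risks are $1$ and $\frac34$.

From now on

$$\mathcal L=\{c-\langle a,Z\rangle:\ c\in\mathbb R,\ a\in\mathbb R^d\},\qquad d\ge2,$$

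where $Z$ is a bounded random vector, normalized by an affine change to have mean zero and identity covariance. Our regularity assumption, which is unaffected by the normalization, is:

**(D)** *$Z$ has a density that vanishes outside a bounded connected open set $O$ and is bounded away from zero on compact subsets of $O$.*

For example, every log-concave density with bounded support satisfies (D).

The outcome $X=c-\langle a,Z\rangle$ has mean $c$ and standard deviation $|a|$. A risk measure is a function $\varrho(a)$ of $a$ alone. The maximum semideviation $h(a)=\operatorname{ess\,sup}\langle a,Z\rangle$ is the support function of the convex hull of the support of $Z$. Expectation boundedness in the sense of [15] means $\varrho\le h$, and a small multiple of any risk measure has this property. Thus RS consistency of $\mathcal L$ may equally be tested on expectation bounded measures.

For $0<p<1$ we use the risk measures [16, 17]

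$$L_p(a)=p\mu(X)-F_{-2}(X,p)=\min_t\{pt+\mathbf E(\langle a,Z\rangle-t)_+\}.\tag{3}$$

Put $\ell_p(a)=L_p(a)/(p(1-p))$, $\ell_0(a)=h(a)$ and $\ell_1(a)=h(-a)$. For $a\ne0$, the function $p\mapsto\ell_p(a)$ is positive and continuous on $[0,1]$. The quantile form of SSD reads

$$c-\langle a,Z\rangle\succeq_{SSD}-\langle b,Z\rangle\iff(1-p)\big(\ell_p(a)-\ell_p(b)\big)\le c\ \text{ for all }p\in[0,1].\tag{4}$$

Write $a\preceq b$ if $\ell_p(a)\le\ell_p(b)$ for all $p$, so that $a$ is the less risky portfolio in the RS order. Write $a\sim b$ if $\langle a,Z\rangle$ and $\langle b,Z\rangle$ are identically distributed. The difference of two variances is twice the integral of the difference of the functions $F_2$ when the means agree. Therefore

$$a\preceq b\ \text{ and }\ |a|\ge|b|\quad\Rightarrow\quad a\sim b.\tag{5}$$

## 3. RS consistency conditions

Call $X\in\mathcal L$ a *diversification* of $Y\in\mathcal L$ if $X$ is distributed as $\theta Y'+(1-\theta)Y''$, where $0\le\theta\le1$ and $Y',Y''\in\mathcal L$ are distributed as $Y$. This is one step of the chain of [15], taken in distribution and inside $\mathcal L$.

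The space $\mathcal L$ is *elliptical* if the distribution of $Z$ is invariant under all orthogonal maps. We call $\mathcal L$ *$m$-polygonal* if there is a vector $W=(W_1,W_2)$, with components in $\mathcal L$, such that:

1. the convex hull of the support of $W$ is a regular $m$-gon centered at $0$;
2. the distribution of $W$ is invariant under all symmetries of this polygon;
3. every element of $\mathcal L$ is distributed as $c-\langle a,W\rangle$ for some $c\in\mathbb R$ and $a\in\mathbb R^2$.

Sufficiency uses the planar case of majorization under reflection groups [5].

**THEOREM 1** *Let $\mathcal L$ be elliptical, or $m$-polygonal with $m$ odd. If $X,Y\in\mathcal L$ and $X\succeq_{RS}Y$, then $X$ is a diversification of a diversification of $Y$.*

**Proof.** In the elliptical case, $a\preceq b$ gives $a\sim\tau b$ for some $\tau\in[0,1]$. The vector $\tau b$ is a convex combination of $b$ and $-b\sim b$.

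In the polygonal case we may take $X=-\langle a,W\rangle$ and $Y=-\langle b,W\rangle$, with $b\neq0$. Let $v_1,\dots,v_m$ be the vertices of the polygon, $G$ its symmetry group, and $K=\operatorname{conv}(Gb)$. Consecutive points of the orbit $Gb$ are mirror images of each other, so the outer normals to the edges of $K$ lie on symmetry axes. Since $m$ is odd, these normals are among the vectors $\pm v_j$. Dominance implies that the range of $X$ lies between the extreme values of $Y$. Hence

$$\langle a,\pm v_j\rangle\le\max_i\langle b,\pm v_i\rangle=\max_{g\in G}\langle gb,\pm v_j\rangle,$$

and $a\in K$.

Fix a reflection $g\in G$. The line through $a$ perpendicular to its axis meets $K$ in a segment $[b',gb']$. The point $b'$ lies on an edge of $K$, so it is a convex combination of two points of $Gb$. In turn, $a$ is a convex combination of $b'$ and $gb'$. □

Any invariant distribution spanning a regular polygon gives a polygonal space with $d=2$. Such spaces also exist for any larger number of assets.

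**THEOREM 2** *For every $d\ge2$ and every odd $m\ge3$ there is an $m$-polygonal space satisfying (D).*

**Proof.** Let $m=2n+1$ and $\beta_j=2\pi j/m$. Take a Dirichlet vector $(D_0,\dots,D_n)$ with parameters $(d/2,d,\dots,d)$. Independently of it, take independent vectors $U_1,\dots,U_n$ uniform in the unit ball of $\mathbb R^{d-1}$. Before normalization, define

$$Z=\Big(D_0+\sum_{j=1}^nD_j\cos\beta_j,\ \ \sum_{j=1}^nD_jU_j\sin\beta_j\Big).$$

The vector $(D_j,D_jU_j)_{j=1}^n$ has a positive continuous density on a bounded open convex set, and $Z$ is its image under a surjective affine map. This gives (D).

Let $W$ consist of the first two coordinates of $Z$. Orthogonal maps fixing the first axis preserve the distribution of $Z$, which gives condition 3. If $B_j$ is the first coordinate of $U_j$, then $(1+B_j)/2$ has the beta distribution with parameters $(d/2,d/2)$. Hence the $m$ weights $D_0$ and $D_j(1\pm B_j)/2$ are Dirichlet with all parameters equal to $d/2$. The vector $W$ is the combination of the points $(1,0)$ and $(\cos\beta_j,\pm\sin\beta_j)$ with these weights. This gives conditions 1 and 2. □

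For another example, let $\Theta$ be uniform on the positive semidefinite Hermitian $3\times3$ matrices of trace one. Consider the outcomes $\operatorname{tr}(A\Theta)$, where $A$ ranges over any real linear space of Hermitian matrices that contains the diagonal ones. Unitary diagonalization shows that they form a $3$-polygonal space.

We turn to necessity. The first step uses the density to produce additional risk measures.

**LEMMA 3** *Assume (D). For each $p\in(0,1)$ there is $\eta>0$ such that $L_p(a)-\eta|a|$ is a risk measure.*

**Proof.** For $a\ne0$, the distribution function of $\langle a,Z\rangle$ is continuous, and it is strictly increasing on the interval $\langle a,O\rangle$. Thus the minimizer $t(a)$ in (3), which is the $(1-p)$-quantile, is unique and continuous in $a$.

Fix a unit vector $a_0$. Then $t(a_0)=\langle a_0,x_0\rangle$ for some $x_0\in O$, and the density is at least some $\kappa>0$ on a ball of radius $\delta>0$ about $x_0$. Put

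$$\Psi(\rho,s)=\kappa\int_{|x|\le\delta}(\rho x_1-s)_+\,dx.$$

The expression minimized in (3) is the sum of $\Psi(|a|,t-\langle a,x_0\rangle)$ and a convex function of $(a,t)$. The function $\Psi$ is convex, it is continuously differentiable for $\rho>0$, and $\partial_\rho\Psi(1,0)>0$. For small $\eta$, the function $\Psi(\rho,s)-\eta\rho$ is therefore convex and nondecreasing in $\rho$ near $(1,0)$. Its composition with $(|a|,t-\langle a,x_0\rangle)$ is convex near $(a_0,t(a_0))$. Minimizing over $t$ shows that $L_p(a)-\eta|a|$ is convex near $a_0$.

By compactness of the unit sphere and homogeneity, a single $\eta>0$ makes this function positive and locally convex on $\mathbb R^d\setminus\{0\}$. It is then convex on all segments avoiding $0$, and on the remaining segments by continuity. It depends only on distributions because both its terms do. □

**LEMMA 4** *Assume (D), and let $\mathcal L$ be RS consistent. Then $a\preceq b$ if and only if $h(a)\le h(b)$ and $h(-a)\le h(-b)$.*

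**Proof.** Necessity is clear. Assume the two inequalities, with $a\ne0$, and put $\tau=\min_{p\in[0,1]}\ell_p(b)/\ell_p(a)$. Then $\tau a\preceq b$. Suppose that $\tau<1$. The minimum is then attained at some $p\in(0,1)$, and $L_p(\tau a)=L_p(b)$. Applying (1) to the measure of Lemma 3 gives $|\tau a|\ge|b|$. By (5), $\tau a\sim b$. Hence $h(b)=\tau h(a)<h(a)$, a contradiction. □

Let $\mathbb S$ be the unit sphere. By Lemma 4 and (5), for $a,b\in\mathbb S$ we have

$$h(a)\le h(b)\ \Rightarrow\ h(-a)\ge h(-b),\qquad\quad h(a)=h(b)\iff a\sim b.\tag{6}$$

If $h$ is constant on $\mathbb S$, then $\mathcal L$ is elliptical by the Cramér–Wold theorem.

*In Lemmas 5–7 we assume that (D) holds and that $\mathcal L$ is RS consistent but not elliptical.* Let $r=\max_{\mathbb S}h$ be attained at $e$. By (6), $h(-e)=\min_{\mathbb S}h<r$. Lemma 4 then gives $e/r\preceq b/h(b)$ for every $b\ne0$. Consequently every risk measure satisfies

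$$\varrho(b)\ge\varrho(e)\,h(b)/r\qquad(b\in\mathbb R^d).\tag{7}$$

By (6), the standardized portfolio distributions form a one-parameter family. We next show that the parameter can be chosen to be a homogeneous polynomial, or form. Put $M_k(a)=\mathbf E\langle a,Z\rangle^k$. The first part of the proof follows the known description of subfields generated by trigonometric polynomials [8].

**LEMMA 5** *There is a real form $Q$ of odd degree $m$, with $Q(\mathbb S)=[-1,1]$, such that on $\mathbb S$*

$$h=H(Q),\qquad M_k=P_k(Q)\quad(k\ge0).$$

*Here $H$ is continuous and strictly increasing, and $P_k$ is a polynomial of degree at most $k/m$ with $P_k(-t)=(-1)^kP_k(t)$.*

**Proof.** Let $\mathcal A=\mathbb R[a]/(|a|^2-1)$ be the ring of polynomial functions on $\mathbb S$. It is an integrally closed domain, since the sphere is a smooth irreducible variety. Let $\mathcal B$ be the subalgebra generated by the $M_k$. Moments determine bounded distributions, so by (6) the moments and the value of $h$ determine each other on $\mathbb S$. In particular, some $M_k$ is nonconstant.

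On a great circle $C$ through $e$ and $-e$, the function $h$ takes all its values. Hence restriction to $C$ is injective on $\mathcal B$. The fraction field of $\mathcal B$ thus embeds in $\mathbb R(\tan(s/2))$, where $s$ is the angle on $C$. By Lüroth's theorem it is generated over $\mathbb R$ by one element $Q$. We get $M_k=P_k(Q)$ with real rational functions $P_k$.

On $C$ write $Q=\Phi(\zeta)$, where $\zeta=\exp(is)$ and $\Phi$ is a nonconstant rational function. It is real on the unit circle, so $\Phi(\infty)=\overline{\Phi(0)}$. A nonconstant real trigonometric polynomial has poles exactly at $\zeta=0$ and $\zeta=\infty$. Hence the poles of a nonconstant $P_k$ are exactly $\Phi(0)$ and $\Phi(\infty)$, and $\Phi$ takes these values nowhere else.

Suppose that $\Phi(0)\ne\Phi(\infty)$. Then $(\Phi-\Phi(0))/(\Phi-\Phi(\infty))$ is a constant multiple of $\zeta^n$ for some $n\ge1$. The moments, and hence $h$, are then functions of $\zeta^n$ on $C$. Conversely, $Q$ is a quotient of elements of $\mathcal B$, so $h$ determines $\zeta^n$ outside a finite set. We obtain a continuous real function on a circle that is injective outside a finite set, which is impossible.

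Thus $\Phi(0)=\Phi(\infty)\in\mathbb R\cup\{\infty\}$. After a real Möbius transformation of $Q$, this value is $\infty$ and all the $P_k$ are polynomials. The equation $P_k(Q)=M_k$, for a nonconstant $P_k$, shows that $Q$ is integral over $\mathcal A$. Hence $Q\in\mathcal A$.

Since $Q$ determines the moments, $h=H(Q)$ for a function $H$ on the interval $Q(\mathbb S)$. It is continuous by compactness. As $Q$ is a quotient of polynomials in the $P_k(Q)$, the function $H$ is injective outside a finite set. It is therefore strictly monotone. An affine change of $Q$ makes $H$ increasing and $Q(\mathbb S)=[-1,1]$.

The map $a\mapsto-a$ preserves $\mathcal B$. Hence $Q(-a)=\omega(Q(a))$ for a rational function $\omega$ with $P_k\circ\omega=(-1)^kP_k$. Comparing poles and degrees shows that $\omega$ is affine. It maps $[-1,1]$ onto itself, and it is not the identity because $h(-e)\ne h(e)$. Thus $\omega(t)=-t$, which gives the parity of $P_k$ and shows that $Q$ is odd.

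An odd polynomial function on $\mathbb S$ is the restriction of a form of odd degree. Choose this form with the least degree $m$, so that it is not divisible by $|a|^2$. If $n=\deg P_k>k/m$, then homogenizing $P_k(Q)=M_k$ to degree $mn$ shows that $|a|^2$ divides $Q^n$. This is impossible, since $|a|^2$ is irreducible over $\mathbb R$. □

We do not yet know that $\mathbb R^d$ contains a plane on whose unit circle $Q$ equals $\cos m\varphi$. Nevertheless, we can construct a Schwartz distribution, not known to be positive, with the projections that such a plane would have. The argument uses the moment conditions and the local support theorem for the Radon transform [11, 19]. We give the details.

**LEMMA 6** *For all $\varphi$ one has $H(\cos m\varphi)\ge r\cos\varphi$.*

**Proof.** For $y=\rho(\cos\varphi,\sin\varphi)\in\mathbb R^2$, let $\nu_y$ be the law of $\rho\langle a,Z\rangle$, where $a\in\mathbb S$ and $Q(a)=\cos m\varphi$. The largest point of its support is the continuous function $\tilde h(y)=\rho H(\cos m\varphi)$.

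By Lemma 5, the $k$-th moment $N_k(y)=\rho^kP_k(\cos m\varphi)$ of $\nu_y$ is a form of degree $k$ in $y$. It is bounded in modulus by $r^k$ on the unit circle. Its coefficients in the basis $(y_1+iy_2)^j(y_1-iy_2)^{k-j}$ are Fourier coefficients, so they obey the same bound. Hence $|N_k(y)|\le(k+1)(\sqrt2\,r|y|)^k$ on $\mathbb C^2$, and

$$\Gamma(y)=\sum_{k\ge0}i^kN_k(y)/k!$$

is entire of exponential type. For real $y$ it equals $\int\exp(it)\,d\nu_y(t)$, so it is bounded.

By the Paley–Wiener–Schwartz theorem [18], an entire function of exponential type that is bounded on the real space is the Fourier transform of a Schwartz distribution with compact support. Thus $\Gamma(y)=u(\exp(i\langle y,\cdot\rangle))$ for such a distribution $u\neq0$ on $\mathbb R^2$. Uniqueness of the Fourier transform on the line gives

$$u\big(\psi(\langle y,\cdot\rangle)\big)=\int\psi\,d\nu_y\qquad\text{for all smooth }\psi.\tag{8}$$

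We claim that $\tilde h$ is the support function of $\operatorname{supp}u$. By (8) it does not exceed that function. For the converse, fix $y_0$ and $c>\tilde h(y_0)$. Take a smooth $\psi$ that is zero on $(-\infty,c]$ and positive elsewhere, and let $\psi_n$ be its $n$-fold primitive vanishing on $(-\infty,c]$. By (8) and continuity of $\tilde h$, we have $u(\psi_n(\langle y,\cdot\rangle))=0$ for $y$ near $y_0$. Differentiating $n$ times in $y$ shows that $\psi(\langle y_0,\cdot\rangle)u$ annihilates every monomial of degree $n$. A compactly supported distribution with all moments zero vanishes. So $u$ vanishes where $\langle y_0,x\rangle>c$, which proves the claim.

Since $H\le r=H(1)$, the support of $u$ lies in the disc of radius $r$ and contains $(r,0)$. Hence $\tilde h(y)\ge ry_1$. □

Define $\lambda(0)=0$ and

$$\lambda(a)=|a|\cos\Big(\frac1m\arccos Q(a/|a|)\Big)\qquad(a\ne0).$$

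**LEMMA 7** *One has $m\ge3$ and $h=r\lambda$. Moreover, there are orthonormal vectors $a,v$ such that $Q(a\cos s+v\sin s)=\cos ms$ for all $s$.*

**Proof.** By Lemma 5, any function of $|a|$ and $Q(a)$ depends only on distributions. If $m=1$, then $|a|+Q(a)$ is a risk measure equal to $2$ at $e$ and to $0$ at $-e$. This contradicts (7), so $m\ge3$.

Let $T_m$ be the Chebyshev polynomial. The expression

$$|a|^mT_m(t/|a|)-Q(a)$$

is a form of degree $m$ in $(t,a)$, with a nonzero coefficient of $t^m$. Since $|Q(a)|\le|a|^m$, all its roots in $t$ are real, and the largest is $\lambda(a)$. Gårding's theorem [7] (see also [2]) states that the largest root of a form with these properties is convex in $a$. Thus $\lambda$ is a risk measure, with $\lambda(e)=1$. Inequality (7) gives $h\le r\lambda$, and Lemma 6 gives $h\ge r\lambda$.

For orthonormal $a,v$ with $Q(a)=1$, put $q(s)=Q(a\cos s+v\sin s)$. On $\mathbb S$ we have $T_m(\lambda)=Q$. Since $T_m'(1)=m^2$, the function $\lambda$ is smooth near $a$. By homogeneity and $q'(0)=0$, its Hessian satisfies

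$$\nabla^2\lambda(a)[v,v]=1+q''(0)/m^2.\tag{9}$$

Suppose that (9) is positive for all such pairs. By compactness there is $\delta\in(0,1)$ such that the Hessian is uniformly positive in tangential directions on $\{a\in\mathbb S:Q(a)\ge1-2\delta\}$. Choose a smooth $\chi\ge0$ that vanishes on $(-\infty,1-\delta]$ and has $\chi(1)=1$. For small $\varepsilon>0$, consider

$$\varrho(a)=\lambda(a)+\varepsilon|a|\,\chi(Q(a/|a|)).$$

Its Hessian is positive semidefinite where $Q(a/|a|)>1-2\delta$, the radial direction being in the kernel. It equals $\lambda$ where $Q(a/|a|)<1-\delta$. Thus $\varrho$ is locally convex away from $0$, and so it is a risk measure. But $\varrho(e)=1+\varepsilon$ and $\varrho(-e)=h(-e)/r$, contrary to (7).

Hence $q''(0)\le-m^2$ for some pair. Bernstein's inequality [20] states that a real trigonometric polynomial of degree at most $m$ satisfies $\|q'\|_\infty\le m\|q\|_\infty$, with equality only for multiples of $\cos(ms+s_0)$. Here

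$$m^2\le\|q''\|_\infty\le m\|q'\|_\infty\le m^2\|q\|_\infty=m^2.$$

So equality holds, and $q(0)=1$ gives $q(s)=\cos ms$. □

We can now state the characterization.

**THEOREM 8** *Let $d\ge2$ and assume (D). The following conditions are equivalent:*

1. *every risk measure on $\mathcal L$ is RS consistent;*
2. *whenever $X\succeq_{RS}Y$ in $\mathcal L$, a finite chain of diversifications in $\mathcal L$ leads from $Y$ to $X$;*
3. *such a chain always exists with at most two steps;*
4. *$\mathcal L$ is elliptical, or $m$-polygonal for some odd $m\ge3$.*

*Under these conditions, $X\succ_{RS}Y$ implies $\varrho(X)<\varrho(Y)$ for every risk measure that is strictly convex on identically distributed elements of $\mathcal L$.*

**Proof.** Theorem 1 gives $4\Rightarrow3$, and $3\Rightarrow2$ is trivial. A diversification cannot increase a risk measure, so $2\Rightarrow1$. If $X\succ_{RS}Y$, some step of the chain has $Y'\ne Y''$ and $0<\theta<1$. This proves the last assertion.

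For $1\Rightarrow4$, suppose that $\mathcal L$ is not elliptical. Take $a,v$ from Lemma 7 and put $W=(\langle a,Z\rangle,\langle v,Z\rangle)$. By Lemma 5, the law of $W_1\cos s+W_2\sin s$ depends only on $\cos ms$. By the Cramér–Wold theorem, the distribution of $W$ is invariant under the symmetries of the polygon with vertices $r(\cos(2\pi j/m),\sin(2\pi j/m))$.

Since $h=r\lambda$, the support of $W$ has the support function $r\max_j\cos(s-2\pi j/m)$. Its convex hull is therefore this polygon. Finally, $\cos ms$ takes every value of $Q$ on $\mathbb S$, so $W$ and the constants reproduce all distributions in $\mathcal L$. □

**COROLLARY 9** *Assume (D), and let the convex hull of $O$ be centrally symmetric. Then $\mathcal L$ is RS consistent if and only if it is elliptical. In particular, under (D), a space generated by $d\ge2$ independent returns is never RS consistent.*

**Proof.** An odd polygon is not an affine image of a centrally symmetric set. For independent returns the convex hull of the support is a parallelotope, which is centrally symmetric and is not a ball. □

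The polygonal spaces also separate condition (1) from condition (2), however small the trade-off coefficient is.

**COROLLARY 10** *Assume (D). Every risk measure on $\mathcal L$ is SSD $\alpha$-safety consistent, for some $\alpha>0$ depending on the measure, if and only if $\mathcal L$ is elliptical.*

**Proof.** In the elliptical case $\varrho=\beta h$ for some $\beta\ge0$. Taking $p=0$ and $p=1$ in (4) gives (2) whenever $\alpha\beta\le1$.

Conversely, the stated property makes $\mathcal L$ RS consistent. Suppose that it is not elliptical, and put $a=-e/r$ and $b=e/h(-e)$. Then $h(-a)=h(-b)=1$ and $h(a)<h(b)$. By Lemma 4 and (5), $a\preceq b$ and $|a|<|b|$. Applying (1) to the measures of Lemma 3, we get $\ell_p(a)<\ell_p(b)$ for all $p<1$. Put

$$c_\varepsilon=\max_{p\in[0,1]}(1-p)\big((1+\varepsilon)\ell_p(a)-\ell_p(b)\big)\ge0.$$

For any $p_0<1$ and small $\varepsilon>0$, the expression is negative on $[0,p_0]$ and at most $\varepsilon(1-p_0)\max_p\ell_p(a)$ elsewhere. Thus $c_\varepsilon=o(\varepsilon)$. By (4),

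$$c_\varepsilon-(1+\varepsilon)\langle a,Z\rangle\succeq_{SSD}-\langle b,Z\rangle.$$

For the risk measure $x\mapsto h(-x)$, condition (2) now requires $\alpha\varepsilon\le c_\varepsilon$. This fails for small $\varepsilon$. □

Boundedness cannot be dropped from Theorem 8. Let $(u_k)$ be a dense sequence in $\mathbb S$. Let $Z$ be the sum of a standard Gaussian vector and an independent vector taking each value $\pm k!\,u_k$ with probability $w_k$ proportional to $(k!)^{-3}$. Then $Z$ has finite variance and a positive continuous density. For $s>0$, along a subsequence with $u_k\to u$,

$$\frac{\mathbf E(\langle a,Z\rangle-s\,k!)_+}{w_k\,k!}\longrightarrow(|\langle a,u\rangle|-s)_+.$$

Indeed, the atoms of higher index contribute $o(w_kk!)$, and those of lower index contribute only a Gaussian tail. So $a\preceq b$ forces $|\langle a,u\rangle|\le|\langle b,u\rangle|$ for all $u$, that is, $a\in[-b,b]$. Since $-b\sim b$, conditions 1–3 hold. Condition 4 fails, because only $\pm b$ share the distribution of $b$.

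## 4. Concluding remarks

Under (D), convexity guarantees RS consistency on a portfolio space exactly when the finite diversification argument of [15] can be carried out, in distribution, inside that space. Two steps then suffice, and the strong form of RS consistency follows although the distributions are continuous. The spaces in question are the elliptical and the odd polygonal ones. In each of them, the RS order between outcomes with equal means reduces to inclusion of their ranges. Only in the elliptical ones does every risk measure also yield an SSD consistent safety measure.

The proofs of necessity used the density only through Lemma 3. We have not determined whether Theorem 8 extends to all bounded returns whose risky portfolios have continuous distributions. Nor have we determined which forms $Q$ arise from polygonal spaces when $d>2$.

## References

[1] Bäuerle, N., Müller, A. (2006), Stochastic orders and risk measures: Consistency and bounds, *Insurance Math. Econom.*, 38, 132–148.

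[2] Bauschke, H.H., Güler, O., Lewis, A.S., Sendov, H.S. (2001), Hyperbolic polynomials and convex analysis, *Canad. J. Math.*, 53, 470–488.

[3] Chamberlain, G. (1983), A characterization of the distributions that imply mean-variance utility functions, *J. Econ. Theory*, 29, 185–201.

[4] Dentcheva, D., Ruszczyński, A. (2004), Convexification of stochastic ordering constraints, *C. R. Acad. Bulgare Sci.*, 57, 11–16.

[5] Eaton, M.L., Perlman, M.D. (1977), Reflection groups, generalized Schur functions, and the geometry of majorization, *Ann. Probab.*, 5, 829–860.

[6] Embrechts, P., McNeil, A., Straumann, D. (2002), Correlation and dependence in risk management: Properties and pitfalls, in *Risk Management: Value at Risk and Beyond*, Cambridge University Press, 176–223.

[7] Gårding, L. (1959), An inequality for hyperbolic polynomials, *J. Math. Mech.*, 8, 957–965.

[8] Giné, J., Grau, M., Llibre, J. (2013), Universal centres and composition conditions, *Proc. London Math. Soc.*, 106, 481–507.

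[9] Hardy, G.H., Littlewood, J.E., Pólya, G. (1934), *Inequalities*, Cambridge University Press.

[10] He, X., Liu, F., Wang, R. (2026), Diversification preferences and risk attitudes, arXiv:2601.04067.

[11] Helgason, S. (1999), *The Radon Transform*, 2nd ed., Birkhäuser, Boston.

[12] Leitner, J. (2005), A short note on second-order stochastic dominance preserving coherent risk measures, *Math. Finance*, 15, 649–651.

[13] Logvaneva, M., Tselishchev, M. (2022), On a stochastic model of diversification, arXiv:2204.01284.

[14] Noyan, N., Rudolf, G. (2015), Kusuoka representations of coherent risk measures in general probability spaces, *Ann. Oper. Res.*, 229, 591–605.

[15] Ogryczak, W., Opolska-Rutkowska, M. (2006), SSD consistent criteria and coherent risk measures, in *System Modeling and Optimization*, IFIP vol. 199, Springer, Boston.

[16] Ogryczak, W., Ruszczyński, A. (2002), Dual stochastic dominance and related mean-risk models, *SIAM J. Optimization*, 13, 60–78.

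[17] Rockafellar, R.T., Uryasev, S. (2000), Optimization of conditional value-at-risk, *J. Risk*, 2, 21–41.

[18] Schwartz, L. (1966), *Théorie des distributions*, Hermann, Paris.

[19] Strichartz, R.S. (1982), Radon inversion – variations on a theme, *Amer. Math. Monthly*, 89, 377–384, 420–423.

[20] Zygmund, A. (1959), *Trigonometric Series*, vol. II, 2nd ed., Cambridge University Press.
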